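\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[allcolors=blue,colorlinks=true]{hyperref}

\newcommand{\code}[1]{\text{\upshape\ttfamily #1}}
\newcommand{\ITER}[1]{\code{iter}(#1)}
\newcommand{\eoe}{\hfill$\scriptstyle\blacksquare$}
\renewcommand{\phi}{\varphi}
\newcommand{\nxt}{{\circ}\,}
\newcommand{\eventually}{\lozenge\,}
\newcommand{\always}{\Box\,}
\newcommand{\xwuntil}{\mathrel{\mathcal{W}^+\!}}
\newcommand{\xrelease}{\mathrel{\mathcal{R}^+\!}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\head}{\mathit{head}}
\newcommand{\init}{\mathit{init}}
\newcommand{\false}{\mathit{false}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\seg}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Completeness and Nesting Depth of \\ Loop Hypotheses with Plain LTL Annotations}
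\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ernst's weakest precondition calculus verifies loops against temporal contracts
by nesting hypotheses for induction, coinduction, and well-founded measures on states.
We ask for which contracts these hypotheses suffice when the annotations are
quantifier-free LTL formulas, and how deeply they must be nested.
We answer both questions for loops with a loop-free body whose head is recognizable
from the state, admitting arbitrary state predicates and measures but no added variables.
The rule is complete for a propositional LTL contract exactly when the contract avoids
a pattern formed by two cycles.
In that case, the worst-case number of nested measures is a computable index of the contract,
and every value occurs.
If proofs may be split into cases, a second pattern characterizes completeness,
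and one measure per case is then enough.
Both criteria are decidable, and both fail for $\always\eventually(P\land\nxt\nxt P)$.
\end{abstract}

\section{Introduction}

Users of an auto-active verifier guide it through annotations.
When a proof attempt for a correct program fails, they need to know
whether better annotations exist.
For termination, the answer is classical: some invariant and some measure will always do.

Ernst~\cite{ernst} has extended this style of verification to contracts in linear temporal logic (LTL).
A loop is annotated with a generalization~$\iota$ of its contract and with a \emph{hypothesis},
which describes what may be assumed about the remaining iterations.
He gives three basic hypotheses and an operator~$\triangleright$ for nesting them.
The calculus is complete relative to the principles made available.
The argument takes for~$\iota$ an encoding of the loop itself,
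which, as he points out, goes beyond plain LTL.
With this choice, the side condition that~$\iota$ implies the contract
is the original verification problem.
For plain annotations, in contrast, that condition is a question of propositional LTL,
given an oracle for state formulas.
It is therefore natural to ask:
\emph{for which contracts do the three hypotheses suffice with plain annotations,
and how much nesting is needed?}

The \textbf{contribution} of this paper is an exact answer for the class of loops described below.
It is phrased in terms of three patterns of words, which depend on the contract only.
\begin{itemize}
\item Every correct loop has a proof if and only if the contract has no \emph{conflict}:
    two cycles that violate it separately but satisfy it whenever both are repeated
    infinitely often (Theorem~\ref{thm:conflict}).
\item For such contracts, the worst-case number of nested measures
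    is the greatest height of a \emph{flower} (Theorem~\ref{thm:depth}).
    Hence no fixed nesting depth is enough.
\item If the contract may be split into cases with separate proofs,
    the only obstruction is a \emph{knot}.
    In its absence, one measure per case suffices (Theorem~\ref{thm:knot}).
\end{itemize}
Earlier complete methods for all of LTL let the measure see more than the program state,
such as an automaton state or prophecy timers~\cite{vardi,kesten,timers}.
Measures on program states alone are known to be complete for Rabin conditions~\cite{klarlund}
and, more generally, are tied to positional objectives of games~\cite{ohlmann,casares}.
The contracts without conflicts strictly include the positional ones (Section~\ref{sec:related}).

The \textbf{scope} of the results is a single loop over an arbitrary state space,
with a loop-free body and a head that is recognizable from the state.
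This includes all transition systems.
Proofs annotate the program as given and do not add variables.
State predicates and measures are treated semantically,
so we do not study their definability in a particular background theory.
The positive results use ordinal measures.
The negative results hold for arbitrary well-founded relations
and use bodies that may take several steps.
The proofs have not been mechanized.

\section{Preliminaries and Motivation}
\label{sec:prelim}

A \emph{trace} $w=w_0w_1\cdots$ is an infinite sequence of states,
and $w^l$ is its suffix from position~$l$.
A \emph{state formula} is any set of states, and a \emph{trace property} is any set of traces.
A formula is \emph{plain} if it is built from state formulas
by Boolean connectives and LTL operators, without quantifiers.

An atomic action is a relation on states and takes one step.
A \emph{loop-free} command~$c$ is built from atomic actions by sequencing and choice~$\sqcup$.
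It has a set of \emph{runs} $s_0\cdots s_l$, whose lengths $l\ge1$ are bounded.
We have $w\models c;\tau$ if some prefix $w_0\cdots w_l$ is a run and $w^l\in\tau$.
The traces of $\ITER{c};\kappa$ consist of infinitely many consecutive runs,
or of finitely many followed by a trace of~$\kappa$.

A \emph{contract}~$\psi$ is a propositional LTL formula,
for example an implication from assumptions to guarantees.
It is evaluated on infinite words over the finite set~$\Sigma$ of valuations of its atoms.

\begin{definition}[Marked Loop]
A \emph{marked loop} for~$\psi$ consists of a program $\ITER{c};\kappa$ with $c$ loop-free,
a labelling~$\lambda$ of the states by letters of~$\Sigma$,
and state formulas $\init\subseteq\head$.
Every run of~$c$ from a head state must end in a head state and visit none in between.
The loop is \emph{correct} if $\ITER{c};\kappa\models\init\Rightarrow\psi$,
where~$\lambda$ interprets the atoms.
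\end{definition}
If $c$ is a choice of atomic actions, we can take $\head=\mathit{true}$.
Any other loop-free body is marked once its actions maintain a Boolean flag for the loop head.

The basic hypotheses for a formula~$\iota$ and their composition
are as follows~\cite[Lemmas 1--3]{ernst}:
\begin{align*}
\cM^\delta(\tau) &\coloneqq
    \exists z.\ z=\delta\land\always(\delta<z\land\tau\Rightarrow\iota) \\
\cI(\tau) &\coloneqq \phi\xrelease(\tau\Rightarrow\gamma)
    && \text{if } \iota\equiv(\eventually\phi\Rightarrow\gamma) \\
\cC(\tau) &\coloneqq \lnot\big(\phi\xwuntil(\alpha\land\tau)\big)
    && \text{if } \iota\equiv(\alpha\Rightarrow\always\phi) \\
(\cH\triangleright\cH')(\tau) &\coloneqq \cH(\tau)\land\cH'\big(\tau\land\cH(\tau)\big)
\end{align*}
The \emph{measure}~$\delta$ maps states to a set with a well-founded relation~$<$,
and $z$ is constant along the trace.
Formula $\phi\xwuntil\theta$ says that $\phi$ holds forever,
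or that $\theta$ holds at some position $l\ge1$ and $\phi$ at all earlier ones.
Formula $\phi\xrelease\theta$ says that $\theta$ holds at every position $l\ge1$
before which $\phi$ has not held.
Since being a hypothesis is a semantic notion, we match the shape of~$\iota$ up to equivalence.
A \emph{stack} is a composition $\cH_1\triangleright\dots\triangleright\cH_n$
of basic hypotheses, which we call its \emph{stages}.

\begin{definition}[Plain and Split Proofs]
\label{def:proof}
A \emph{split proof} of a marked loop is a finite nonempty set of \emph{cases} $(\iota,\cH)$.
In each case, $\cH$ is a stack for~$\iota$,
and $\iota$ and all parameters $\phi,\alpha,\gamma$ are plain.
We require:
\begin{enumerate}[\upshape(P1),leftmargin=*]
\item the conjunction of the formulas~$\iota$ entails $\init\Rightarrow\psi$;
\item $\kappa\models\iota$ in each case;
\item $c;\tau\models\cH(\tau)\Rightarrow\iota$ in each case, for all trace properties~$\tau$.
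\end{enumerate}
A \emph{plain proof} is a split proof with a single case.
\end{definition}
A plain proof is one application of the loop rule,
with (P2) and (P3) the premises of~\cite[Lemma 5]{ernst}.
A split proof corresponds to running the verifier several times and conjoining the results.

\begin{example}[A Correct Loop without a Proof]
\label{ex:knot}
Consider a Boolean~$P$, initially false, and natural numbers $a<b$.
Let the atomic action $\code{pick}~R$ reset~$P$ to false
and choose new values $a'<b'$ subject to~$R$, blocking if there are none.
Omitting the flag for the loop head, the program is
\[
\code{iter}\big(\,(P\coloneqq\mathit{true};\ \code{pick}~a'<b)
    \ \sqcup\ (\code{skip};\ \code{pick}~b'<a)\,\big);\false .
\]
It satisfies $\always\eventually(P\land\nxt\nxt P)$,
because every infinite execution takes the first branch twice in a row infinitely often.
Otherwise, from some point on, $a$ would decrease
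from the start of each use of the second branch to the start of the next.
Lemma~\ref{lem:lower} will show that this loop has no split proof,
whatever measures and nesting are used.
\eoe
\end{example}

It helps to read a stack as a procedure that selects minimal counterexamples.
For a fixed case, call a trace a \emph{counterexample} if it violates~$\iota$.
We refer to a stage~$\cI$ as the \emph{cut} $\chi=\phi$
and to a stage~$\cC$ as the cut $\chi=\lnot\phi$.
In both situations $\lnot\iota\models\eventually\chi$.
Conversely, every plain~$\chi$ with this property is available as a stage~$\cC$,
because then $\iota\equiv(\lnot\iota\Rightarrow\always\lnot\chi)$.
A suffix~$w^l$ \emph{eliminates}~$w$
\begin{itemize}
\item at a measure~$\delta$, if $\delta(w_l)<\delta(w_0)$;
\item at a cut~$\chi$, if $l\ge1$ and none of $w^0,\dots,w^{l-1}$ satisfies~$\chi$.
\end{itemize}
Given~$\tau$, let $\tau_0$ be the set of counterexamples in~$\tau$.
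A trace \emph{is eliminated at stage~$m$} if a member of~$\tau_{m-1}$ eliminates it there,
and $\tau_m$ consists of the members of~$\tau_{m-1}$ that are not eliminated at stage~$m$.

\begin{lemma}[Elimination]
\label{lem:elim}
A counterexample violates $\cH(\tau)$ if and only if it is eliminated at some stage.
\end{lemma}
\begin{proof}
For a single measure this is the definition.
For~$\cC$, a counterexample~$w$ satisfies $\eventually\lnot\phi$.
So it violates $\cC(\tau)$ if and only if some $w^l$ with $l\ge1$ satisfies $\alpha\land\tau$
and $\phi$ holds before~$l$.
If $\phi$ holds before~$l$, then $w^l$ still satisfies $\eventually\lnot\phi$,
so it satisfies~$\alpha$ exactly when it is a counterexample.
On counterexamples, $\cI$ agrees with $\cC$ for $\lnot\gamma\Rightarrow\always\lnot\phi$.
Finally, if the claim holds for a stack~$\cH$ with $m$ stages,
then the counterexamples in $\tau\land\cH(\tau)$ form the set~$\tau_m$.
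The claim for $\cH\triangleright\cH'$ follows by induction.
\qed
\end{proof}
Thus (P3) says that a counterexample~$w$ that begins with a run of length~$l$
is eliminated whenever $w^l\in\tau$.
Taking $\tau=\{w^l\}$ yields the \emph{closure property}:
for such a~$w$, the suffix~$w^l$ is again a counterexample.

\section{Conflicts, Knots, and Flowers}
\label{sec:results}

For words $u_1,\dots,u_r$ and an infinite sequence $J=j_0j_1\cdots$ of indices,
let $u_J=u_{j_0}u_{j_1}\cdots$.

\begin{definition}[Patterns]
\label{def:patterns}
Let the $x_i$ be finite words over~$\Sigma$,
and let the $u_j$ be nonempty finite words that all begin with the same letter.
\begin{enumerate}[\upshape(a),leftmargin=*]
\item $(x_1,x_2,u_1,u_2)$ is a \emph{conflict} of~$\psi$ if
    $x_1u_1^\omega$ and $x_2u_2^\omega$ violate~$\psi$,
    but $x_1u_J$ and $x_2u_J$ satisfy~$\psi$
    whenever both indices occur infinitely often in~$J$.
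\item $(x_1,u_1,u_2)$ is a \emph{knot} of~$\psi$ if
    $x_1(u_1u_2)^\omega$ violates~$\psi$,
    but $x_1u_J$ satisfies~$\psi$ whenever the block~$11$ occurs infinitely often in~$J$.
\item $(x_1,\dots,x_k,u_1,\dots,u_{2k-1})$ is a \emph{flower of height} $k\ge1$
    if for all~$i$ and~$J$,
    the word $x_iu_J$ satisfies~$\psi$ when $\liminf J$ is even,
    and violates~$\psi$ when $\min J=\liminf J=2i-1$.
\end{enumerate}
We write $\hgt(\psi)$ for the supremum of the heights of flowers, or~$0$ if there is none.
\end{definition}
The common first letter allows the~$u_j$ to label cycles through one state.

\begin{theorem}[Completeness of Plain Proofs]
\label{thm:conflict}
Every correct marked loop for~$\psi$ has a plain proof if and only if $\psi$ has no conflict.
\end{theorem}

\begin{theorem}[Nesting Depth]
\label{thm:depth}
Suppose that $\psi$ has no conflict. Then $k=\hgt(\psi)$ is finite, and:
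\begin{enumerate}[\upshape(a),leftmargin=*]
\item Every correct marked loop for~$\psi$ has a plain proof with an alternating stack
    $\cC\triangleright\cM\triangleright\cC\triangleright\dots\triangleright\cM\triangleright\cC$
    that contains at most~$k$ measures, all ordinal-valued.
\item For some correct marked loop for~$\psi$,
    the stack of every plain proof contains $k$ measures with a cut between any two of them.
\end{enumerate}
\end{theorem}

\begin{theorem}[Completeness of Split Proofs]
\label{thm:knot}
Every correct marked loop for~$\psi$ has a split proof if and only if $\psi$ has no knot.
If so, stacks of the forms $\cC$ and $\cC\triangleright\cM\triangleright\cC$
with ordinal measures suffice.
\end{theorem}

\begin{corollary}[Decidability]
\label{cor:decide}
It is decidable whether plain proofs, or split proofs,
are complete for the marked loops of a given contract.
If plain proofs are complete, $\hgt(\psi)$ is computable.
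\end{corollary}
The proofs occupy Sections~\ref{sec:lower} and~\ref{sec:upper}.
We first apply the criteria, writing letters as sets of atoms.

\begin{example}[Contracts without Conflicts]
\label{ex:free}
Suppose that $x_1u_1^\omega$ and $x_2u_2^\omega$ violate~$\psi$.
If $\psi$ is a safety property, then $x_1(u_1^nu_2)^\omega$ violates it for large~$n$.
If $\psi$ is $\always(P\Rightarrow\eventually Q)$
or a Rabin condition $\bigvee_i(\always\eventually P_i\land\eventually\always Q_i)$
with propositional $P_i,Q_i$, then $x_1(u_1u_2)^\omega$ violates it.
If $\psi$ is $\eventually\always(P\Leftrightarrow\nxt\nxt\lnot P)$,
then $x_1(u_1^3u_2)^\omega$ violates it.
Plain proofs are therefore complete for all of these.
\eoe
\end{example}

\begin{example}[Every Depth Occurs]
The parity condition
\[
\psi_k=\bigvee_{1\le i<k}
    \big(\always\eventually P_{2i}\land\eventually\always\lnot(P_1\lor\dots\lor P_{2i-1})\big)
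\]
over the atoms $P_1,\dots,P_{2k-1}$ is a Rabin condition, so it has no conflict.
Empty prefixes and $u_j=\emptyset\{P_j\}$ form a flower of height~$k$.
Conversely, given a flower of height~$k'$,
let $p_j$ be the least index of an atom in $u_j\cdots u_{2k'-1}$, or $2k-1$ if there is none.
The~$p_j$ are nondecreasing, and $p_j$ has the parity of~$j$.
Hence $2k'-1\le p_{2k'-1}\le 2k-1$, so $\hgt(\psi_k)=k$.
\eoe
\end{example}

\begin{example}[Conflicts and Knots]
The contract $\always\eventually P\land\always\eventually Q$ has a conflict,
with empty prefixes, $u_1=\emptyset\{P\}$, and $u_2=\emptyset\{Q\}$.
It has no knot, because $(u_1u_2)^\omega$ and $(u_1u_1u_2)^\omega$ always contain the same letters.
So splitting is both necessary and sufficient here.
The contract of Example~\ref{ex:knot} has a knot,
with $u_1=\emptyset\{P\}$ and $u_2=\emptyset\emptyset$.
\eoe
\end{example}

\section{Incompleteness and Lower Bounds}
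\label{sec:lower}

From each pattern we build a correct loop whose data no plain annotation can follow.
Let $N$ be the set of strictly increasing $d$-tuples of natural numbers.
For each word~$u_j$ of the pattern, let $\to_j$ be a nonempty relation on~$N$
that is defined by comparing coordinates.
These data determine the following \emph{test loop}.

Every $s\in N$ is a head state, labelled by the common first letter of the~$u_j$.
For each $s$ and~$j$, we add $|u_j|-1$ fresh non-head states,
which together with~$s$ form a sequence $\seg{s}{j}$ that starts at~$s$ and is labelled~$u_j$.
We call it a \emph{$j$-segment}.
For each nonempty prefix~$x_i$, we add an \emph{entry sequence} of fresh states labelled~$x_i$.
Its first state is an initial head state, and the others are not heads.
If some prefix is empty, all states in~$N$ are initial.
The runs of the body are $\seg{s}{j}\,s'$ for $s\to_js'$,
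and each entry sequence followed by any $s\in N$.
The body is thus a choice of straight-line blocks.
The continuation is~$\false$.

Fix a split proof of a test loop.
Its formulas~$\iota$ and its cuts mention finitely many state formulas.
Colour $s\in N$ by their truth values along all segments $\seg{s}{j}$.
By Ramsey's theorem, some infinite set of numbers has all its increasing $d$-tuples in one colour.
From now on we use only these numbers and rename them $0,1,2,\dots$,
which does not affect the relations~$\to_j$.
Consider any trace
\[
\seg{s_0}{j_0}\,\seg{s_1}{j_1}\,\seg{s_2}{j_2}\cdots,
\]
whether or not the loop can produce it.
The truth of each~$\iota$ and each cut, at each position of this trace,
depends only on its \emph{shape} $j_0j_1j_2\cdots$.

Call a pair $(i,j)$, possibly with $i=j$, \emph{critical} for a case
if the traces of shapes $(ij)^\omega$ and $(ji)^\omega$ are counterexamples in that case.
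If $x(u_iu_j)^\omega$ violates~$\psi$ for a prefix~$x$ of the pattern,
then $(i,j)$ is critical for some case.
Indeed, take the entry sequence of~$x$, if any,
followed by a trace of shape $(ij)^\omega$ with $s_0\to_is_1$.
This is a counterexample in some case by (P1),
and the closure property gives both shapes.

Fix a case with $n$ stages and a pair $(i,j)$ critical for it.
A cut \emph{skips}~$i$ if, on traces of these two shapes,
it holds at no position of an $i$-segment, and likewise for~$j$.
Since every cut eventually holds on a counterexample, no cut skips both $i$ and~$j$.
Let $m(i,j)=m(j,i)$ be the first stage that is a cut skipping $i$ or~$j$,
and $n+1$ if there is none.
In particular, $m(i,i)=n+1$.

For a finite nonempty $Z\subseteq N$, we record the effect of the measures alone.
Let $Z_0=Z$.
If stage~$m$ is a cut, let $Z_m=Z_{m-1}$.
If it is a measure~$\delta$, let
\[
Z_m=\{\,s\in Z_{m-1}\mid \text{no } t\in Z_{m-1} \text{ has } \delta(t)<\delta(s)\,\}.
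\]
All these sets are nonempty by well-foundedness.

\begin{lemma}[Surviving States]
\label{lem:survive}
Let $(i,j)$ be critical and $m=m(i,j)$.
Suppose that $s,s'\in Z$, that $s\to_is'$, and that $s\in Z_{m-1}$.
Then $m\le n$, stage~$m$ skips~$i$, and $s'\in Z_{m-1}$.
\end{lemma}
\begin{proof}
Let $w$ be a periodic trace of shape $(ij)^\omega$
whose sequence of head states begins with $s,s'$ and contains exactly the elements of~$Z$.
Let $\tau$ be the set of its suffixes that start at a head.
All of them are counterexamples.
By (P3) and Lemma~\ref{lem:elim}, $w\notin\tau_n$.

A cut before stage~$m$ holds somewhere in every segment, so it removes nothing.
Every element of~$Z$ recurs in~$w$.
By induction on the stages, $\tau_{m-1}$ therefore consists of the suffixes that start in~$Z_{m-1}$.
In particular $w\in\tau_{m-1}$, which shows $m\le n$.

Let $Z=\{t_1,\dots,t_q\}$.
If one of the other two claims fails, we choose~$w$ as follows.
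\begin{itemize}
\item If stage~$m$ skips~$j$, take the heads $(s\,s'\ s\,t_1\cdots s\,t_q)^\omega$.
    Each $j$-segment is followed by the head~$s$,
    so no suffix that starts with a $j$-segment remains after stage~$m$.
    Trace~$w$ remains, because $i$ is not skipped.
\item If stage~$m$ skips~$i$ but $s'\notin Z_{m-1}$,
    take the heads $(s\,s'\ t_1\,s\cdots t_q\,s)^\omega$.
    Each displayed~$t_r$ starts an $i$-segment that is followed by the head~$s$,
    so the suffix at~$t_r$ does not remain after stage~$m$.
    Trace~$w$ remains, because the suffix at its next head~$s'$ is already gone
    and $j$ is not skipped.
\end{itemize}
In both situations $w\in\tau_m$, the suffix at the next head of~$w$ is not in~$\tau_m$,
and all members of~$\tau_m$ start with the state~$s$.
No later measure eliminates~$w$, since well-founded relations are irreflexive.
No later cut does either: it holds somewhere in the first two segments,
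so it could only use the suffix at the next head.
Hence $w\in\tau_n$, a contradiction.
\qed
\end{proof}

\begin{lemma}[Lower Bounds]
\label{lem:lower}
\begin{enumerate}[\upshape(a),leftmargin=*]
\item If $\psi$ has a conflict, some correct marked loop has no plain proof.
\item If $\psi$ has a knot, some correct marked loop has no split proof.
\item If $\psi$ has a flower of height~$k$, there is a correct marked loop
    for which every plain proof has $k$ measures with a cut between any two of them.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $d=2$.
Let $(a,b)\to_1(a',b')$ if $a'<a$, and $(a,b)\to_2(a',b')$ if $b'<b$.
An infinite execution uses both relations infinitely often, so the test loop is correct.
In a plain proof, $(1,1)$ and $(2,2)$ are critical for the single case.
Let $Z$ consist of the two states on the cycle
\[
(1,2)\to_1(0,3)\to_2(1,2).
\]
Some $s\in Z$ lies in~$Z_n$, and $s\to_is'$ for some~$i$ and some $s'\in Z$.
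As $m(i,i)=n+1$, this contradicts Lemma~\ref{lem:survive}.

(b) Take $d=2$.
Let $(a,b)\to_1(a',b')$ if $a'<b$, and $(a,b)\to_2(a',b')$ if $b'<a$.
Example~\ref{ex:knot} is an instance of this test loop,
and the argument given there shows correctness in general.
In a split proof, $(1,2)$ is critical for some case.
Let $m=m(1,2)$, and let $Z$ consist of the three states on the cycle
\[
(2,3)\to_2(0,1)\to_1(0,3)\to_1(2,3).
\]
The set $Z_{m-1}$ is nonempty.
By Lemma~\ref{lem:survive} it is closed under successors on the cycle, so it equals~$Z$.
By the same lemma, stage~$m$ then skips both $1$ and~$2$, which is impossible.

(c) Take $d=k$.
Let $s\to_{2i-1}s'$ if the first $i-1$ coordinates agree and the $i$-th decreases.
Let $s\to_{2i}s'$ if the first $i$ coordinates agree.
An execution whose least recurring index is $2i-1$
would eventually never increase the $i$-th coordinate and yet decrease it infinitely often.
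So the test loop is correct.

In a plain proof, the pairs $(2i-1,2i)$ for $i<k$ and the pair $(2k-1,2k-1)$ are critical.
Let $m_1,\dots,m_k$ be their values of $m(\cdot,\cdot)$, so that $m_k=n+1$, and put $m_0=0$.
For $i<k$, apply Lemma~\ref{lem:survive} to a singleton~$\{s\}$ and $s\to_{2i}s$.
It shows that stage~$m_i$ is a cut that skips~$2i$, and hence does not skip $2i-1$.

Now fix $1\le i\le k$, choose $s\to_{2i-1}s'$, and let $Z=\{s,s'\}$.
By the previous paragraph and Lemma~\ref{lem:survive}, $s\notin Z_{m_i-1}$.
If $i>1$, we also have $s\to_{2i-2}s'\to_{2i-2}s$,
so the lemma gives $Z_{m_{i-1}-1}=Z$, as in~(b).
Therefore $s$ is removed by a measure strictly between stages $m_{i-1}$ and~$m_i$.
These $k$ measures are separated by the cuts at $m_1,\dots,m_{k-1}$.
\qed
\end{proof}

\section{Completeness}
\label{sec:upper}

Fix a correct marked loop for~$\psi$.
We abstract it to a finite graph, which may have spurious violating paths.
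Each measure will rule out some of these paths, after which we refine the graph.
The absence of conflicts or knots makes this process terminate,
and flowers bound the number of rounds.

\subsection{Abstractions}

We use a standard fact about $\omega$-regular languages~\cite{buchi,perrin}.
One can compute from~$\psi$ a morphism~$h$ from~$\Sigma^*$ onto a finite monoid~$S$
with the following property:
for finite words $z_0,z_1,\dots$, all nonempty except possibly~$z_0$,
whether $z_0z_1\cdots$ satisfies~$\psi$ depends only on $h(z_0),h(z_1),\dots$.

Let $G$ be the graph on the head states that has an edge from~$s_0$ to~$s_l$
with label $\lambda(s_0)\cdots\lambda(s_{l-1})$ for each run $s_0\cdots s_l$ from a head state.
Let $R(s)\subseteq S$ be the set of $h$-images of the labels
of the possibly empty paths from initial states to~$s$.

An \emph{abstraction}~$X$ is the quotient of~$G$ by a finite partition
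on whose classes $\lambda$ and~$R$ are constant.
Its labelled edges are the images of the edges of~$G$, and there are finitely many.
Let $X_0$ be the coarsest abstraction.
An edge of~$G$, or of a refinement of~$X$, lies \emph{over} a set~$D$ of edges of~$X$
if its image is in~$D$.
In $G$ and in every abstraction,
\begin{equation}
R(p)\,h(\ell)\subseteq R(q)
\qquad\text{for each edge from $p$ to $q$ with label $\ell$.}
\label{eq:history}
\end{equation}

An infinite path is \emph{bad} if it has a suffix, with source~$p$ and label~$z$,
such that $xz$ violates~$\psi$ for some~$x$ with $h(x)\in R(p)$.
Otherwise it is \emph{good}.
By~\eqref{eq:history}, if one suffix has this property then all later ones do.
So badness is unaffected by adding or removing a finite prefix.
It is also unaffected by passing to the image in a coarser graph.
Since the loop is correct, all infinite paths of~$G$ are good.
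A \emph{cycle} is a nonempty closed path, not necessarily simple.
A cycle~$e$ is bad or good according to~$e^\omega$,
and rotations and powers preserve this status.

The \emph{type} of a finite path in an abstraction consists of its source,
its target, and the $h$-image of its label.
We write $\pi\sim\rho$ for equality of types.
This relation has finitely many classes and is compatible with concatenation,
and cycles of the same type have the same status.
A cycle~$e$ is \emph{idempotent} if $ee\sim e$.
Every cycle has an idempotent power.
We write $\pi\sqsubseteq\rho$ if $\rho\sim a\pi b$ for some possibly empty paths $a,b$.
This is a preorder.
When we work within an edge set, $a$ and~$b$ must lie in that set.

Colour the pairs of positions of an infinite path by the type of the path between them.
By Ramsey's theorem, the path has a suffix $e_0e_1\cdots$
in which all $e_n$ are idempotent cycles of the same type.
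We call~$e_0$ a \emph{limit} of the path.
Grouping consecutive~$e_n$ and using the property of~$h$ gives:
\begin{enumerate}[(L1),leftmargin=*]
\item The path is bad if and only if $e_0$ is bad.
\item If the type of~$\pi$ occurs at arbitrarily late positions of the path,
    then $\pi\sqsubseteq e_0$ within the edges of the path.
\item The edges that recur on a bad path form the edge set of a bad cycle.
\end{enumerate}

Call an edge set~$D$ \emph{saturated} if for every cycle~$g$ in~$D$
there is a bad idempotent cycle~$e$ in~$D$ with $g\sqsubseteq e$.
The next lemma is the only place where the absence of conflicts and knots is used.

\begin{lemma}[Saturation]
\label{lem:saturate}
Let $D$ be a set of edges of an abstraction. It is saturated if
\begin{enumerate}[\upshape(a),leftmargin=*]
\item $\psi$ has no conflict and $D$ is a union of edge sets of bad cycles, or
\item $\psi$ has no knot and $D$ is the edge set of one bad cycle.
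\end{enumerate}
\end{lemma}
\begin{proof}
In~(a), each strongly connected component of~$D$ is again such a union.
So in both parts we may assume that $D$ is nonempty and strongly connected,
and we work within~$D$.
Choose a bad idempotent cycle~$e_0$, in~(b) one that traverses all of~$D$.
Among the bad idempotent cycles~$e$ with $e_0\sqsubseteq e$, choose a $\sqsubseteq$-maximal one.
We show that every finite path is below~$e$.

Suppose not.
By strong connectivity, some path that begins with~$e$ is not below~$e$.
Write its shortest prefix that is not below~$e$ as $\pi\eta$,
where $\eta$ is an edge with source~$p$.
Then $\pi$ begins with~$e$, and $e\sim a\pi b$ for some $a,b$.
We claim:
\begin{equation}
\text{Every infinite path in $D$ that contains $\pi\eta$ infinitely often is good.}
\label{eq:good}
\end{equation}
Indeed, a limit~$g$ of such a path satisfies $e\sqsubseteq\pi\eta\sqsubseteq g$ by (L2).
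If $g$ were bad, maximality would give $g\sqsubseteq e$ and thus $\pi\eta\sqsubseteq e$.

For~(a), let $u_1=ba\pi$, which is a rotation of $a\pi b$ and hence a bad cycle at~$p$.
Let $u_2$ be a bad cycle in~$D$ that starts with~$\eta$.
Then $u_1u_2$ contains~$\pi\eta$.
Since $u_i$ is bad, there is a word~$x_i$ with $h(x_i)\in R(p)$
that violates~$\psi$ when followed by the label of~$u_i^\omega$.
The labels of $u_1$ and~$u_2$ both begin with~$\lambda(p)$.
By~\eqref{eq:good}, they form a conflict together with $x_1$ and~$x_2$.

For~(b), we have $\eta\sqsubseteq e_0\sqsubseteq e$, say $e\sim a'\eta b'$.
Consider the cycles $u_1=\eta b'a\pi$ and $u_2=b\,e\,a'$ at~$p$.
Then $u_1u_2$ is a rotation of $(a'\eta b')(a\pi b)\,e\sim e$, so it is bad,
whereas $u_1u_1$ contains~$\pi\eta$.
Choosing a prefix for $u_1u_2$ as before, we obtain a knot from~\eqref{eq:good}.
\qed
\end{proof}

\subsection{Constructing the Measures}

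\begin{lemma}[One Round]
\label{lem:round}
For every edge set~$D$ of an abstraction~$X$, there are an ordinal measure~$\delta$,
a refinement~$X'$ of~$X$, and a set~$F$ of edges of~$X'$ over~$D$, such that:
\begin{enumerate}[\upshape(a),leftmargin=*]
\item An edge of~$G$ over~$D$ does not increase~$\delta$,
    and it decreases~$\delta$ unless it lies over~$F$.
\item If $f$ is the image in~$X$ of a cycle in~$F$,
    then $f\sqsubseteq g$ for some good idempotent cycle~$g$ in~$D$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, the type of a path is that of its image in~$X$.
Restrict~$G$ to the edges over~$D$.
We remove its vertices by transfinite recursion.
At step~$\xi$, for each remaining vertex~$s$,
let $K(s)$ be the set of types of nonempty paths that start at a vertex reachable from~$s$,
all within the remaining graph.
Choose~$s$ with $K(s)$ minimal under inclusion, and put $K_\xi=K(s)$.
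Remove the set~$U_\xi$ of remaining vertices reachable from~$s$, including~$s$,
and give them the value $\delta=\xi$.
Non-head states get the value~$0$.
An edge from~$U_\xi$ leads into~$U_\xi$ or to a vertex removed earlier,
so it does not increase~$\delta$.

Call an edge over~$D$ \emph{flat} if it preserves~$\delta$.
A nonempty flat path lies in some~$U_\xi$, and its type belongs to~$K_\xi$.
At step~$\xi$, every $t\in U_\xi$ had $K(t)\subseteq K_\xi$, hence $K(t)=K_\xi$ by minimality.
So we can always extend a path in~$U_\xi$ to traverse any given type of~$K_\xi$.
This yields an infinite path in~$U_\xi$ on which all these types recur.
It is a path of~$G$, so it is good.
Let $g$ be a limit of its image in~$X$.
By (L1) and (L2), $g$ is a good idempotent cycle in~$D$
that lies above the image of every nonempty flat path in~$U_\xi$.

Let $O(s)$ be the set of types of the possibly empty flat paths from~$s$.
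Refine~$X$ to~$X'$ by making~$O$ constant on classes,
and let $F$ be the set of images of the flat edges.
This gives~(a).
For~(b), it remains to show that the type of any path in~$F$ from a vertex~$p$ belongs to~$O(p)$.
We use induction on its length, the empty path being clear.
Let the path be~$\eta\pi$, where $\eta$ is the image of a flat edge from~$s$ to~$s'$.
By induction, some flat path from~$s'$ has the type of~$\pi$.
Prepending the flat edge shows that the type of~$\eta\pi$ lies in $O(s)=O(p)$.
\qed
\end{proof}

Let $F_0$ be the set of all edges of~$X_0$.
A \emph{chain} of length~$k$ is a sequence of rounds $(D_m,\delta_m,X_m,F_m)$ for $1\le m\le k$.
Here $D_m\subseteq F_{m-1}$ is saturated and contains a cycle,
and $\delta_m,X_m,F_m$ are obtained from $X_{m-1}$ and~$D_m$ by Lemma~\ref{lem:round}.

\begin{lemma}[Chains Yield Flowers]
\label{lem:flower}
If there is a chain of length $k\ge1$,
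then $\psi$ has a flower of height~$k$, and $2k-1\le|S|$.
\end{lemma}
\begin{proof}
By saturation, $D_k$ contains a bad idempotent cycle~$g_{2k-1}$.
Given a cycle~$g_{2m+1}$ in $D_{m+1}\subseteq F_m$ with $m\ge1$,
Lemma~\ref{lem:round}(b) provides a good idempotent cycle~$g_{2m}$ in~$D_m$ above its image.
Saturation then provides a bad idempotent cycle~$g_{2m-1}$ in~$D_m$ above~$g_{2m}$.
Passing to the images in~$X_0$, we have idempotent cycles
\[
g_{2k-1}\sqsubseteq\dots\sqsubseteq g_2\sqsubseteq g_1,
\qquad\text{where $g_j$ is bad if and only if $j$ is odd.}
\]
We move them to a common vertex.
Put $u_{2k-1}=g_{2k-1}$, and let $p$ be its source.
Given an idempotent cycle $u_{j+1}\sqsubseteq g_{j+1}$ at~$p$,
write $g_j\sim a\,u_{j+1}\,b$ and put
\[
u_j=u_{j+1}\,b\,g_j\,a\,u_{j+1}.
\]
From $a\,u_{j+1}u_{j+1}\,b\sim g_j$ we get $u_ju_j\sim u_j$.
Also $a\,u_j\,b\sim g_j^3\sim g_j$, so $u_j\sqsubseteq g_j$.
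Moreover, $u_j$ is a rotation of $g_j\,a\,u_{j+1}u_{j+1}\,b\sim g_j$,
so it is bad if and only if $j$ is odd.
For $j\le j'$, the cycle~$u_j$ begins and ends with~$u_{j'}$, and therefore
\begin{equation}
u_ju_{j'}\sim u_{j'}u_j\sim u_j.
\label{eq:absorb}
\end{equation}
If $\min J=\liminf J=j$, then by~\eqref{eq:absorb}
the path~$u_J$ splits into cycles of the type of~$u_j$.
Applying this to a suffix shows that $u_J$ is good whenever $\liminf J$ is even.
Choose~$x_i$ with $h(x_i)\in R(p)$
that violates~$\psi$ when followed by the label of~$u_{2i-1}^\omega$.
Then the~$x_i$ and the labels of the~$u_j$ form a flower.

Finally, if $u_j\sim u_{j'}$ with $j<j'$, then \eqref{eq:absorb} gives
$u_{j+1}\sim u_{j+1}u_{j'}\sim u_{j+1}u_j\sim u_j$,
although exactly one of $u_j$ and~$u_{j+1}$ is bad.
So the labels of the $2k-1$ cycles have distinct images in~$S$.
\qed
\end{proof}

\subsection{Constructing the Annotations}

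A \emph{ranking} of length $k\ge0$ on an abstraction~$X$ consists of edge sets
$D_1\supseteq F_1\supseteq\dots\supseteq D_k\supseteq F_k$ of~$X$
and ordinal measures $\delta_1,\dots,\delta_k$,
such that each triple $(D_m,\delta_m,F_m)$ satisfies Lemma~\ref{lem:round}(a).
It \emph{catches} an infinite path if, for some~$m$,
the path eventually stays in~$D_m$ and uses infinitely many edges outside~$F_m$.
By taking preimages of edge sets, a chain gives a ranking
on any refinement of its last abstraction.
So does each of its rounds separately.

\begin{lemma}[Rankings Yield Proofs]
\label{lem:annotate}
Suppose that a finite nonempty family of rankings on~$X$ together catches all bad paths of~$X$.
Then the loop has a split proof with one case for each ranking.
The stack of that case is
$\cC\triangleright\cM^{\delta_1}\triangleright\cC\triangleright\dots
 \triangleright\cM^{\delta_k}\triangleright\cC$,
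where $\delta_1,\dots,\delta_k$ are the measures of the ranking.
\end{lemma}
\begin{proof}
For each $r\in S$, choose a word~$x_r$ with $h(x_r)=r$.
Unfolding~$\lnot\psi$ along the letters of~$x_r$ gives an LTL formula~$\theta_r$
that holds on~$z$ exactly when $x_rz$ violates~$\psi$.
Reading $r\in R$ as a state formula, put
\[
\beta=\head\land\bigvee_{r\in S}(r\in R\land\theta_r).
\]
For an edge set~$D$ of~$X$, let $[D]$ say that the trace starts at a head state
and reaches a next one, and that their classes, with the label read before the second,
form an edge in~$D$.
This is a plain formula, because $D$ is finite.
Let $E$ be the set of all edges of~$X$.
For a ranking of length~$k$ and $1\le m\le k$, define
\begin{align*}
\sigma_m &= \head\land\always(\head\Rightarrow[D_m])
            \land\always\eventually(\head\land\lnot[F_m]), \\
\chi_0   &= (\head\land\lnot[E])\lor\sigma_1\lor\dots\lor\sigma_k, \\
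\chi_m   &= \head\land\lnot(\sigma_m\land[F_m]), \\
\iota    &= \lnot(\beta\land\eventually\chi_0).
\end{align*}
The~$\sigma_m$ are mutually exclusive, since $D_{m'}\subseteq F_m$ for $m<m'$.
Each of them is inherited by suffixes that start at a head.
The formulas $\chi_0,\dots,\chi_k$ hold only at heads.
A counterexample satisfies $\eventually\chi_0$ by definition.
It also satisfies $\eventually\chi_m$:
either $\sigma_m$ fails and $\chi_m$ holds at once,
or $\sigma_m$ promises a head with~$\lnot[F_m]$.
So all these formulas are available as cuts.
We take the stack with the stages $\chi_0,\delta_1,\chi_1,\dots,\delta_k,\chi_k$.

(P1) A trace that satisfies $\init\land\lnot\psi$ satisfies~$\beta$, by the empty history.
If $[E]$ fails at one of its heads, it is a counterexample in every case.
Otherwise it determines a bad infinite path of~$X$, which some ranking catches.
The trace then satisfies some $\eventually\sigma_m$ of that ranking,
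so it is a counterexample in that case.

(P2) Suppose that $w\models\kappa\land\beta$.
By the definition of~$R$, some finite sequence of runs from an initial state,
continued by~$w$, violates~$\psi$.
This contradicts correctness.

(P3) Let $w$ be a counterexample that begins with a run of length~$l$, and let $w'=w^l\in\tau$.
By Lemma~\ref{lem:elim}, we must show that $w$ is eliminated.
Since $w_0$ is a head, the run is an edge of~$G$ and $w'$ starts at the next head.
Thus $w\models[E]$, and $w'\models\beta$ by~\eqref{eq:history}.
If $w\not\models\chi_0$, then $\chi_0$ fails at all positions before~$l$.
Hence $w'\in\tau_0$, and $w'$ eliminates~$w$ at the first stage.

Otherwise $w$ and~$w'$ both satisfy some~$\sigma_m$, and again $w'\in\tau_0$.
Both satisfy $\chi_0,\dots,\chi_{m-1}$, so these cuts eliminate neither.
Suppose that $w$ is not eliminated before the cut~$\chi_m$.
We show for $j=1,\dots,m$ in turn that $\delta_j(w_l)=\delta_j(w_0)$
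and that $w'$ remains after the measure~$\delta_j$.
The run lies over $D_m\subseteq D_j$, so $\delta_j(w_l)\le\delta_j(w_0)$.
As $w'$ is still present and does not eliminate~$w$, the values are equal.
Any suffix that eliminates~$w'$ at~$\delta_j$ would therefore eliminate~$w$ too,
so $w'$ remains.

In particular, the run preserves~$\delta_m$, so it lies over~$F_m$.
Then $\chi_m$ fails at all positions before~$l$, and $w'$ eliminates~$w$ at this cut.
\qed
\end{proof}

\begin{proof}[of Theorems~\ref{thm:conflict} and~\ref{thm:depth}]
A conflict implies incompleteness by Lemma~\ref{lem:lower}(a).
Suppose that there is none.
Build a chain by taking for~$D_{m+1}$ the set of all edges on bad cycles in~$F_m$,
as long as this set is nonempty.
It is saturated by Lemma~\ref{lem:saturate}(a).
By Lemma~\ref{lem:flower}, the construction stops at a length~$k'$
with $k'\le\hgt(\psi)$ and $2k'-1\le|S|$.

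Consider a bad path of~$X_{k'}$.
Let $m\ge0$ be maximal such that the path eventually stays over~$F_m$.
By (L3), applied to its image in~$X_m$,
we have $m<k'$ and the path eventually stays over~$D_{m+1}$.
By maximality, it does not eventually stay over~$F_{m+1}$, so it is caught.
Lemma~\ref{lem:annotate} now gives a plain proof with $k'$ measures.
This proves Theorem~\ref{thm:conflict} and Theorem~\ref{thm:depth}(a).

The bound $(|S|+1)/2$ on the number of measures is independent of the loop.
Lemma~\ref{lem:lower}(c) therefore implies $\hgt(\psi)\le(|S|+1)/2$.
Applied to a flower of greatest height, it also proves Theorem~\ref{thm:depth}(b),
which is trivial if there is no flower.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:knot}]
A knot implies incompleteness by Lemma~\ref{lem:lower}(b).
Suppose that there is none.
Build a tree of chains, starting from the empty one.
A chain of length~$m$ gets one child for each set $D_{m+1}\subseteq F_m$
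that is the edge set of a bad cycle.
These sets are saturated by Lemma~\ref{lem:saturate}(b).
The tree is finitely branching and has bounded depth by Lemma~\ref{lem:flower}, so it is finite.
Let $X$ be a common refinement of all its abstractions.
On~$X$, take the empty ranking and one ranking of length~$1$ for each round in the tree.

Given a bad path of~$X$, descend from the root,
maintaining that the path eventually stays over the current set~$F_m$.
By (L3), it eventually stays over the set~$D_{m+1}$ of some child.
Either the round of that child catches the path,
or the path eventually stays over~$F_{m+1}$ and we continue.
As the tree is finite, the path is caught.
Lemma~\ref{lem:annotate} gives the required split proof.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:decide}]
The conditions of Definition~\ref{def:patterns} are preserved
if each word is replaced by one with the same $h$-image,
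keeping the first letter of each~$u_j$.
So it suffices to consider words of length at most~$|S|$.
For given words, each condition is an inclusion between effectively given
$\omega$-regular languages, which is decidable~\cite{buchi}.
If there is no conflict, only heights up to $(|S|+1)/2$ need to be tested.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

The loop rule, the basic hypotheses, and their composition are those of Ernst~\cite{ernst},
whose coinduction principle follows Beckert and Bruns~\cite{beckert}.
Our negative results are consistent with his relative completeness result,
which admits annotations beyond plain LTL and further induction principles.
Theorem~\ref{thm:depth} shows that, with plain annotations and a single application of the rule,
unbounded use of his composition operator is necessary.

Several methods are complete for arbitrary temporal properties.
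Vardi~\cite{vardi} ranks the product of the program with an automaton.
Manna and Pnueli~\cite{manna} reason with past formulas,
and Kesten and Pnueli~\cite{kesten} augment the program with monitors before abstracting it.
Recently, Lotan et al.~\cite{timers} have reduced first-order LTL to termination
by adding prophecy timers.
In each of these, the progress argument can use information beyond the program state.
Our theorems determine when Ernst's rule can do without such information in its measures.

Klarlund and Kozen~\cite{klarlund} give measures on the states of a graph
that are complete for Rabin conditions.
Ohlmann~\cite{ohlmann} relates measures of this kind to positional strategies in games,
and Casares and Ohlmann~\cite{casares} characterize the positional $\omega$-regular objectives.
Closest in form to Definition~\ref{def:patterns} are the conditions on words
by which Newman and Plummer~\cite{newman} characterize positionality.
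They credit Colcombet and Idir with an independent proof of the edge-labelled case.

Having no conflict is strictly weaker than positionality,
even in the more liberal, state-labelled sense of~\cite{newman}.
A conflict describes a one-player game with two entry paths to a vertex that carries two cycles.
Alternating between the cycles wins from both entries, but no positional strategy does.
So positional contracts have no conflicts.
On the other hand, $\eventually\always(P\Leftrightarrow\nxt\nxt\lnot P)$
has no conflict by Example~\ref{ex:free}, yet it is not positional:
for the cycles $\emptyset$ and $\emptyset\{P\}\{P\}$,
alternation wins and repeating either one loses.

Several of our tools are classical.
Flowers are adapted from the alternating chains of Wagner~\cite{wagner}
and the flowers of Niwi\'nski and Walukiewicz~\cite{niwinski},
which measure the parity index of deterministic automata.
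Removing reachable sets by transfinite recursion, as in Lemma~\ref{lem:round},
is a familiar way to construct progress measures, cf.~\cite{klarlund}.
The alternation of good and bad edge sets resembles
the alternating cycle decomposition~\cite{acd}.
Idempotent factorizations go back to B\"uchi~\cite{buchi}
and also underlie size-change termination~\cite{sct},
which treats transitions given by comparisons, much like those of our test loops.
To our knowledge, the two completeness criteria and the exact count of nested measures are new.

\section{Conclusion}

For marked loops with plain annotations,
the strength of the temporal loop rule can be read off the contract.
Conflicts determine whether one application of the rule always suffices,
flowers determine how many measures it must nest,
and knots determine whether splitting into cases restores completeness.
A verifier could run these tests before seeing the program,
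and so warn that some implementations will need auxiliary variables or richer annotations.
We have not treated nested loops, where hypotheses become part of the inner contracts,
or loops whose head cannot be recognized from the state.
The exact complexity of the two tests also remains open.

\begin{thebibliography}{99}

\bibitem{beckert}
B.~Beckert and D.~Bruns.
Dynamic logic with trace semantics.
In \emph{CADE}, 2013.

\bibitem{buchi}
J.~R. B\"uchi.
On a decision method in restricted second order arithmetic.
In \emph{Logic, Methodology and Philosophy of Science}. Stanford University Press, 1962.

\bibitem{acd}
A.~Casares, T.~Colcombet, and N.~Fijalkow.
Optimal transformations of games and automata using Muller conditions.
In \emph{ICALP}, 2021.

\bibitem{casares}
A.~Casares and P.~Ohlmann.
Positional $\omega$-regular languages.
arXiv:2401.15384, 2024.

\bibitem{ernst}
G.~Ernst.
Weakest precondition rules for programs with linear temporal specifications.
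arXiv preprint, 2026.

\bibitem{kesten}
Y.~Kesten and A.~Pnueli.
Verification by augmented finitary abstraction.
\emph{Information and Computation}, 163(1), 2000.

\bibitem{klarlund}
N.~Klarlund and D.~Kozen.
Rabin measures.
\emph{Chicago Journal of Theoretical Computer Science}, Article~3, 1995.

\bibitem{sct}
C.~S. Lee, N.~D. Jones, and A.~M. Ben-Amram.
The size-change principle for program termination.
In \emph{POPL}, 2001.

\bibitem{timers}
R.~Lotan, N.~Elad, O.~Padon, and S.~Shoham.
Verifying first-order temporal properties of infinite-state systems via timers and rankings.
arXiv:2601.13325, 2026.

\bibitem{manna}
Z.~Manna and A.~Pnueli.
Completing the temporal picture.
\emph{Theoretical Computer Science}, 83(1), 1991.

\bibitem{newman}
J.~Newman and B.~Plummer.
Positional properties in temporal logic.
In \emph{CONCUR}, 2026. arXiv:2604.25628.

\bibitem{niwinski}
D.~Niwi\'nski and I.~Walukiewicz.
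Relating hierarchies of word and tree automata.
In \emph{STACS}, 1998.

\bibitem{ohlmann}
P.~Ohlmann.
Characterizing positionality in games of infinite duration over infinite graphs.
arXiv:2205.04309, 2022.

\bibitem{perrin}
D.~Perrin and J.-\'E. Pin.
\emph{Infinite Words: Automata, Semigroups, Logic and Games}.
Elsevier, 2004.

\bibitem{vardi}
M.~Y. Vardi.
Verification of concurrent programs: The automata-theoretic framework.
\emph{Annals of Pure and Applied Logic}, 51, 1991.

\bibitem{wagner}
K.~Wagner.
On $\omega$-regular sets.
\emph{Information and Control}, 43(2), 1979.

\end{thebibliography}

\end{document}
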